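# Undecidability of uniqueness for convex solutions to stationary Hamilton-Jacobi equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a concave-convex Hamiltonian, Goebel proved that the normalized convex solution to the stationary Hamilton-Jacobi equation is unique exactly when the primal and dual infinite horizon value functions are conjugate. He also gave a necessary condition and several sufficient ones that can be read off the Hamiltonian. We show that no algorithm closes the gap between them. In every state dimension $n\ge 7$, uniqueness is undecidable for semialgebraic Hamiltonians, already in one fixed one-parameter family whose value functions have compact zero sets. Under that compactness assumption we prove matching upper bounds for semialgebraic data: nonuniqueness always has a finite certificate, and uniqueness is decidable if the Hamiltonian is differentiable. Under the same assumption, an algebraic criterion for uniqueness exists if and only if $n\le 3$.

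## 1. Introduction

For the linear-quadratic regulator, uniqueness of a positive semidefinite solution to the Riccati equation is checked by linear algebra. Goebel [10] studied the corresponding question for general convex control problems on an infinite horizon. He characterized uniqueness in terms of the value functions, and derived tests that involve only the Hamiltonian. None of these tests is both necessary and sufficient. We ask how far they can be improved.

We work in the class where [10] has its sharpest result, that of problems whose primal and dual value functions have compact zero sets. With $n$ denoting the state dimension, we obtain the following for this class.

- For $n\ge7$ and semialgebraic Hamiltonians, uniqueness is undecidable. No computable list of algebraic sufficient conditions covers all cases of uniqueness.
- For semialgebraic Hamiltonians in any dimension, nonuniqueness can always be certified. Hence for $n\ge7$ the problem has exactly the difficulty of the halting problem. For differentiable semialgebraic Hamiltonians it is decidable.
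- A necessary and sufficient algebraic condition exists for $n\le3$, and for no $n\ge4$.

The negative results apply a fortiori to the full setting of [10], which we now recall.

**Assumption 1.1** (Hamiltonian). The function $H:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is concave in $x$ and convex in $y$. For some constant $\alpha$ and some finite convex $\phi\ge0$ with $\phi(0)=0$,
$$-\phi(x)-\alpha|x||y|\le H(x,y)\le\phi(y)+\alpha|x||y|\qquad\text{for all }x,y.$$

The primal and dual Lagrangians are
$$L(x,v)=\sup_y\{v\cdot y-H(x,y)\},\qquad M(y,w)=\sup_x\{w\cdot x+H(x,y)\}=L^*(w,y).$$
Both are convex, lower semicontinuous (lsc), nonnegative, and zero at the origin. The value function $V(\xi)$ is the infimum of $\int_0^\infty L(x,\dot x)\,dt$ over locally absolutely continuous arcs with $x(0)=\xi$. The dual value function $W$ is defined in the same way from $M$.

We say that $H$ has the *uniqueness property* if $V$ is the only proper, lsc, convex function $f$ such that
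$$H(x,-y)=0\ \text{ whenever } y\in\partial f(x),\qquad f\ge0,\qquad f(0)=0.$$
By [10, Theorem 2.1], this is equivalent to the conjugacy $W=V^*(-\,\cdot)$. All our results are therefore also statements about the absence of a duality gap.

### 1.1. Zero sets of the value functions

Put $C_0=\{V=0\}$ and $D_0=\{W=0\}$. Let $\mathcal H_n$ be the class of Hamiltonians that satisfy Assumption 1.1 and for which $C_0$ and $D_0$ are compact. An arc has *zero cost* for $L$ if $L(x,\dot x)=0$ almost everywhere, and similarly for $M$. We use two more results of [10].

**Theorem 1.2** ([10, Corollaries 2.3 and 3.5]). *Under Assumption 1.1, $V$ and $W$ are lsc and their finite values are attained. Thus $C_0$ and $D_0$ are the sets of initial points of zero cost arcs on $[0,\infty)$ for $L$ and $M$. A Hamiltonian in $\mathcal H_n$ has the uniqueness property if and only if*
$$c\cdot d\ge0\qquad\text{for all }c\in C_0,\ d\in D_0.\tag{1.1}$$

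The zero sets of the Lagrangians are closed and convex, and they are described directly by $H$:
$$L(x,v)=0\iff v\cdot y\le H(x,y)\ \ \forall y,\qquad M(y,w)=0\iff w\cdot x\le -H(x,y)\ \ \forall x.\tag{1.2}$$
The difficulty in using (1.1) lies in passing from these sets to $C_0$ and $D_0$.

### 1.2. Algebraic conditions and algorithms

An *algebraic condition* on $H$ is a sentence built from polynomial inequalities in real variables and in values of $H$, using logical connectives and quantifiers over $\mathbb R$. Real constants are allowed unless stated otherwise. The necessary condition on saddle points in [10, Lemma 3.1] and the four sufficient conditions of [10, Corollary 3.6] can all be written this way.

A set or a function is *$\mathbb Q$-semialgebraic* if it is defined by a formula of this kind that does not involve $H$ and has rational coefficients. Such a formula is the input to our algorithms. By the Tarski-Seidenberg theorem [3], quantifiers can be eliminated effectively. In particular, an algebraic condition with rational coefficients can be decided for any $\mathbb Q$-semialgebraic $H$. A set of rational numbers is *$\Pi^0_1$-complete* if its complement is recursively enumerable and the non-halting problem for Turing machines reduces to it by a computable map.

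### 1.3. Earlier work and method

Before [10], conjugacy of $V$ and $W$ was proved by Rockafellar [17] for strictly concave, strictly convex Hamiltonians, and Goebel [9] analyzed the case $n=1$. Leizarowitz [12] showed that elliptic periodic solutions are what obstructs convergence in differential inclusions with compact convex graphs. The trigonometric arcs of Section 3 play a related role for uniqueness.

The distinction between algebraic and algorithmic solvability comes from Arnold's work on Lyapunov stability [1]. Undecidability of stability was recently shown by Korda [11] for polynomial vector fields and by Löfberg [13] for linear model predictive control. Dantam and Pouly [7] give decidability and hardness results for reachability in continuous time linear systems. We know of no earlier lower bound for the uniqueness problem of [10].

Reductions of this kind usually follow the trajectory of a nonlinear system, or prescribe an initial state. Neither is available here. The zero cost arcs form a convex set that contains the zero arc and is invariant under time shifts, so different stages of a computation can be averaged together. Indeed, Lemma 3.1 shows that quasi-periodic arcs suffice to test (1.1). We therefore compress an infinite computation into a single period. We then use a monotonicity inequality to show that averaging creates no false violation of (1.1).

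Several ingredients are borrowed. The coding of Turing machines by maps of rectangles, and their suspension to flows in $\mathbb R^3$, are due to Moore [14]; see also [6]. Infinite computations in finite time appear in Asarin and Maler [2]. The convex hull in Lemma 2.4 is modeled on Fitzpatrick's representation of monotone operators [8] and on the Brezis-Ekeland principle [5]. The averaging in Section 3 is Bochner-Fejér summation.

Throughout, $\mathbb C$ is identified with $\mathbb R^2$, a dot denotes the real inner product, and $\mathbb T$ is the unit circle in $\mathbb C$. We write $r_+=\max\{r,0\}$. Bars over letters do not denote complex conjugation.

## 2. Undecidability

**Theorem 2.1** (undecidability). *For every $n\ge7$ there is a family $H_\lambda\in\mathcal H_n$, $\lambda\in[0,1]$, such that $(\lambda,x,y)\mapsto H_\lambda(x,y)$ is $\mathbb Q$-semialgebraic and the set*
$$\{\lambda\in\mathbb Q\cap[0,1]\mid H_\lambda\text{ has the uniqueness property}\}$$
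*is $\Pi^0_1$-complete.*

The main step is that the uniqueness problem can express whether an orbit of an arbitrary Lipschitz flow stays in a given compact set.

**Theorem 2.2** (simulation). *Let $B\subset\mathbb R^m$ be the closed ball about $0$ of integer radius $R$. Let $X$ be a $1$-Lipschitz vector field on $\mathbb R^m$ vanishing outside $B$, let $E\subset B$ be closed, and let $n\ge m+4$. Then there are Hamiltonians $H_{p_0}\in\mathcal H_n$, $p_0\in E$, such that $H_{p_0}$ has the uniqueness property if and only if the solution of*
$$\dot\gamma=X(\gamma),\qquad \gamma(0)=p_0$$
*remains in $E$ for all positive times. If $X$ and $E$ are $\mathbb Q$-semialgebraic, so is $(p_0,x,y)\mapsto H_{p_0}(x,y)$.*

The proofs need four lemmas. The first reduces (1.1) to a comparison of two numbers. Write points of $\mathbb R^n=\mathbb R\times\mathbb C\times\mathbb R^{n-3}$ as $x=(\rho,z,x')$ and $y=(\sigma,\zeta,y')$, and put
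$$D=\{(\sigma,\zeta,0)\mid|\zeta|\le\sigma\le1\},\qquad Jy=(0,i\zeta,0).\tag{2.1}$$
For $S\subset\mathbb R^{2n}$, an *$S$-arc* is a locally absolutely continuous arc on $[0,\infty)$ with $(x,\dot x)\in S$ almost everywhere.

**Lemma 2.3** (prescribed zero set). *Let $S\subset\mathbb R^{2n}$ be compact and convex, with $0\in S$, and suppose that all its points have the form $((\rho,z,x'),(0,iz,v'))$. Define*
$$L_S(x,v)=\max_{y\in D}\{v\cdot y+x\cdot Jy\}+\tfrac12\operatorname{dist}_S^2(x,v),\qquad H_S(x,y)=\sup_v\{y\cdot v-L_S(x,v)\}.$$
*Then $H_S\in\mathcal H_n$. It has the uniqueness property if and only if $\rho\ge|z|$ on every $S$-arc.*

Note that $\rho$ and $|z|$ are constant along an $S$-arc.

*Proof.* The function $L_S$ is finite and convex, so it is the Lagrangian of the concave-convex function $H_S$. The maximum in its definition is nonnegative and vanishes on $S$. Hence $\{L_S=0\}=S$.

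Choose $r\ge1$ such that $S$ lies in the ball of radius $r$ about $0$. Then $L_S(x,v)\ge\frac12(|v|-r)_+^2$ and $L_S(x,0)\le|x|+\frac12|x|^2$. It follows that
$$-|x|-\tfrac12|x|^2\le H_S(x,y)\le r|y|+\tfrac12|y|^2,$$
and Assumption 1.1 holds. The set $C_0$ is closed and bounded.

We have $M(y,w)=0$ exactly when $(w,y)\in\partial L_S(0,0)$. The squared distance has zero gradient at the origin, so this means $y\in D$ and $w=Jy$. The flow of $J$ preserves $D$, and therefore $D_0=D$. Finally,
$$\min_{y\in D}x\cdot y=\min\{0,\rho-|z|\},$$
and Theorem 1.2 gives the conclusion. $\square$

The next lemma replaces a nonlinear periodic system by a convex hull. This introduces many new arcs, but it does not change the answer to the question in Lemma 2.3.

**Lemma 2.4** (convexification). *Let $K\subset\mathbb T\times\mathbb R^m\times\mathbb R^m\times\mathbb R$ be compact. Let $\kappa>0$ be such that all $(z,u,b,g),(z',u',b',g')\in K$ satisfy*
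$$(u-u')\cdot(b-b')+(g-g')^2\le\kappa(1-z\cdot z'),\tag{2.2}$$
$$\max\{|u|^2,\ |u\cdot b|,\ g^2\}\le\kappa.\tag{2.3}$$
*Let $\bar u$ be Lipschitz and $\bar g$ continuous, both $2\pi$-periodic, with*
$$(e^{it},\bar u(t),\dot{\bar u}(t),\bar g(t))\in K\qquad\text{for almost all }t.\tag{2.4}$$
*Let $S\subset\mathbb R^{2(m+4)}$ be the convex hull of the origin and all points*
$$\big((\rho,z,u,a),\,(0,iz,b,c)\big),\qquad c=u\cdot b+g^2+2\kappa(\rho-1),\tag{2.5}$$
*where $(z,u,b,g)\in K$, $0\le\rho\le1$ and $|a|\le7\kappa$. Then $\rho\ge|z|$ on every $S$-arc if and only if $\bar g\equiv0$.*

*Proof.* Suppose $\bar g\not\equiv0$, and let $\mu\in(0,\kappa]$ be the mean of $\bar g^2$. Put
$$\rho=1-\frac{\mu}{2\kappa},\qquad a(t)=\tfrac12|\bar u(t)|^2+\int_0^t(\bar g(s)^2-\mu)\,ds.$$
Then $a$ is $2\pi$-periodic and $|a|\le(\frac12+2\pi)\kappa<7\kappa$. Also $\dot a=\bar u\cdot\dot{\bar u}+\bar g^2+2\kappa(\rho-1)$. Thus $(\rho,e^{it},\bar u(t),a(t))$ is an $S$-arc with $\rho<1=|z|$.

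Now suppose $\bar g\equiv0$. Fix $(z',u',b',0)\in K$. For every $(z,u,b,g)\in K$, inequality (2.2) reads
$$u\cdot b+g^2-u'\cdot b-u\cdot b'+u'\cdot b'\le\kappa(1-z\cdot z').$$
By (2.3) we also have $-(1-z\cdot z')(u'\cdot b')\le\kappa(1-z\cdot z')$. Add these two inequalities, and add $2\kappa(\rho-1)$ to both sides. We find that every point (2.5) satisfies
$$c-u'\cdot b-u\cdot b'+(z\cdot z')(u'\cdot b')\le2\kappa(\rho-z\cdot z').\tag{2.6}$$
This inequality is linear and homogeneous in $(\rho,z,u,b,c)$. It therefore holds on all of $S$.

Take any $S$-arc $(\rho,z,u,a)$, and write $z(t)=|z|e^{i(t+t_0)}$. Apply (2.6) with $z'=e^{i(t+t_0)}$, $u'=\bar u(t+t_0)$ and $b'=\dot{\bar u}(t+t_0)$. For almost all $t$,
$$\frac{d}{dt}\Big[a(t)-\bar u(t+t_0)\cdot u(t)+\tfrac12|z|\,|\bar u(t+t_0)|^2\Big]\le2\kappa(\rho-|z|).$$
The expression in brackets is bounded on $[0,\infty)$, and the right side is constant. Hence $\rho\ge|z|$. $\square$

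We now fit the whole forward orbit of Theorem 2.2 into one period. The orbit is shrunk as it is accelerated, and the shrinking dominates the expansion of the flow.

**Lemma 2.5** (compression). *Let $X,E,p_0,\gamma$ be as in Theorem 2.2. There are $K,\kappa,\bar u,\bar g$ as in Lemma 2.4 such that $\bar g\equiv0$ if and only if $\gamma([0,\infty))\subset E$. The number $\kappa$ is an integer depending only on $R$. If $X$ and $E$ are $\mathbb Q$-semialgebraic, then $K$ is $\mathbb Q$-semialgebraic jointly with $p_0$.*

*Proof.* For $0\le s\le\frac12$ and $p\in B$, define
$$G(s,p)=\sqrt{1-s^2}\,\big[(1-2s)X(p)-2(p-p_0)\big]$$
and
$$z=s+i\sqrt{1-s^2},\qquad u=s^2(p-p_0),\qquad b=sG(s,p),\qquad g=s^2\operatorname{dist}_E(p).\tag{2.7}$$
These points $z$ fill the arc $\Gamma=\{e^{it}\mid\pi/3\le t\le\pi/2\}$. Let $K$ consist of all quadruples (2.7), together with the points $(z,0,0,0)$ for $z\in\mathbb T\setminus\Gamma$. At both endpoints of $\Gamma$, the choice $p=p_0$ in (2.7) gives $(z,0,0,0)$. So $K$ is compact, and it has the stated semialgebraicity.

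*The periodic solution.* For $\pi/3\le t<\pi/2$, define $\bar u(t)$ and $\bar g(t)$ by (2.7) with
$$s=\cos t,\qquad p=\gamma(\tau),\qquad \tau=\int_s^{1/2}\frac{1-2r}{r}\,dr.$$
This is legitimate because $\gamma$ stays in $B$. Set $\bar u=0$ and $\bar g=0$ on the rest of the period. Both functions are continuous. Since $\dot s=-\sqrt{1-s^2}$ and $\dot\tau=(1-2s)\sqrt{1-s^2}/s$, we get $\dot{\bar u}=sG(s,p)$ on $(\pi/3,\pi/2)$. Hence $\bar u$ is Lipschitz and (2.4) holds. As $t$ runs through $[\pi/3,\pi/2)$, the time $\tau$ runs through $[0,\infty)$. So $\bar g\equiv0$ exactly when $\gamma$ stays in $E$.

*The inequalities.* Condition (2.3) holds for all large $\kappa$. For (2.2), first take two quadruples (2.7), with parameters $(s,p)$ and $(s',p')$. By symmetry assume $\delta=s-s'\ge0$. Put $e=p-p'$ and $\Delta=G(s,p)-G(s,p')$. Since $X$ is $1$-Lipschitz and $\sqrt{1-s^2}\ge\frac34$,
$$|\Delta|\le3|e|,\qquad e\cdot\Delta\le-\tfrac34|e|^2.$$
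With constants depending only on $R$, we have
$$u-u'=s^2e+O(s\delta),\qquad b-b'=s\Delta+O(\delta),\qquad|g-g'|\le s^2|e|+O(s\delta).$$
For some $C=C(R)$, the left side of (2.2) is therefore at most
$$-\tfrac34s^3|e|^2+s^4|e|^2+Cs^2|e|\delta+C\delta^2.$$
Here $s^4\le\frac12s^3$, and $Cs^2|e|\delta\le\frac14s^3|e|^2+C^2s\delta^2$. So this quantity is at most $(C^2+C)\delta^2$. As $\delta^2\le|z-z'|^2=2(1-z\cdot z')$, inequality (2.2) holds once $\kappa\ge2(C^2+C)$.

If $z\in\Gamma$ and $z'\notin\Gamma$, a shortest circular arc from $z$ to $z'$ contains an endpoint $z''$ of $\Gamma$, and $z\cdot z''\ge z\cdot z'$. The case already proved, applied with $(z'',0,0,0)$, gives (2.2). If neither point is in $\Gamma$, the left side of (2.2) is zero. $\square$

*Proof of Theorem 2.2.* Take $K$ from Lemma 2.5 and $S$ from Lemma 2.4. If $n>m+4$, append zero coordinates to both $x$ and $v$. Put $H_{p_0}=H_S$. Lemmas 2.3, 2.4 and 2.5 give the required equivalence. By Carathéodory's theorem, the convex hull is defined with finitely many real quantifiers. So are the distance, maximum and supremum in Lemma 2.3. This proves the last assertion. $\square$

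It remains to supply a flow. The construction is essentially that of Moore [14]. We include it because we need the field to be Lipschitz and $\mathbb Q$-semialgebraic.

**Lemma 2.6** (universal flow). *For $m=3$ there are $\mathbb Q$-semialgebraic $X$ and $E$ as in Theorem 2.2, and an affine map $\lambda\mapsto p_\lambda$ from $[0,1]$ into $E$ with rational coefficients, with the following property. The non-halting problem reduces, by a computable map, to the set of rational $\lambda$ for which the forward orbit of $p_\lambda$ stays in $E$.*

*Proof.* There is a deterministic, reversible, one-tape Turing machine whose halting set is complete among recursively enumerable sets; see [4], [16], [15, Chapter 5]. An instruction reads a symbol, writes a symbol, moves the head by at most one cell, and enters a state. Reversibility means that two distinct instructions entering the same state make the same move and write different symbols. The machine halts when no instruction applies. It has states $1,\dots,N$, and starts in state $1$ with a finite input and with blanks to the left of the head.

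*Coding.* Identify the symbols with the odd digits in a suitable odd base $\beta$. Code the configuration with state $j$, tape $(a_k)$ and head at position $0$ by
$$\xi=(2j+0.a_0a_1a_2\ldots,\ \ 0.a_{-1}a_{-2}\ldots).$$
All codes lie in the interior of $\Pi=[1,2N+2]\times[-1,2]$. Initial configurations have codes $(2+\lambda,\xi_2^0)$, where $\xi_2^0$ is a fixed rational number and $\lambda\in\mathbb Q\cap[0,1]$ is computable from the input.

For a word $\mathsf w$ of $k$ symbols put $I_{\mathsf w}=[0.\mathsf w,\ 0.\mathsf w+\beta^{-k}]$. Different words of the same length give disjoint intervals. Consider an instruction that in state $j$ reads $a$, writes $a'$ and enters $j'$. For each symbol $l$, call $(2j+I_a)\times I_l$ a *source*. On the codes in this source, the machine acts by the affine map, with positive diagonal linear part, onto the *target*
$$(2j'+[0,1])\times I_{a'l},\qquad(2j'+I_{a'})\times I_l,\qquad\text{or}\qquad(2j'+I_{la'})\times[0,1],$$
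according as the head moves right, stays, or moves left. The sources are pairwise disjoint by determinism, and the targets by reversibility. Let $\Sigma$ be the union of the sources. The machine runs forever exactly when all successive codes lie in $\Sigma$.

*Moving sources to targets.* Choose distinct rational parking points in the interior of $\Pi$, one for each source, different from the centers of all sources and targets. Move the centers of the sources one at a time to their parking points, and then one at a time to the centers of their targets. Use polygonal paths in the interior of $\Pi$ that have rational vertices and avoid the other occupied points. Sufficiently small rational squares about these moving points stay disjoint and inside $\Pi$. Precede this motion by shrinking each source to its square, and follow it by expanding each square to its target.

The whole motion has finitely many stages, in each of which the corners move linearly. Run each stage with the timing $3t^2-2t^3$, and rescale the total time to $[0,1]$. For each source $\Omega$ we obtain affine maps $\Phi^\Omega_t$ with positive diagonal linear parts. Their coefficients are $C^1$ and piecewise polynomial over $\mathbb Q$. The map $\Phi_0^\Omega$ is the identity, and $\Phi_1^\Omega$ is the machine step. The compact tubes $\{(t,\xi)\mid\xi\in\Phi_t^\Omega(\Omega)\}$ are pairwise disjoint. Hence
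$$Y(t,\xi)=\dot\Phi_t^\Omega\big((\Phi_t^\Omega)^{-1}\xi\big)$$
is a Lipschitz, $\mathbb Q$-semialgebraic function on their union. Extend each component to all $(t,\xi)$ by McShane's formula $Y_j(\cdot)=\min_\eta\{Y_j(\eta)+\ell|\cdot-\eta|\}$, where $\eta$ ranges over the tubes and $\ell$ is a large integer. Both properties are preserved.

*The flow.* On $\mathbb T\times\Pi$ consider the Lipschitz system
$$\dot z=iz,\qquad\dot\xi=\tfrac12(\operatorname{Im}z)_+\,Y\big(\tfrac12(1-\operatorname{Re}z),\xi\big).$$
While $z$ runs through the lower half circle, $\xi$ is constant. While it runs through the upper half circle, a point $\xi\in\Sigma$ undergoes one machine step. So the orbit starting at $z=-1$ and at an initial code stays in
$$E'=\{(z,\xi)\in\mathbb T\times\Pi\mid\operatorname{Im}z\ge0\ \text{ or }\ \xi\in\Sigma\}$$
if and only if the machine never halts.

Transport the field, the set $E'$ and the points $(-1,(2+\lambda,\xi_2^0))$ to $\mathbb C\times\mathbb R$ by the bi-Lipschitz embedding $(z,\xi)\mapsto(\xi_1z,\xi_2)$. This defines $E$ and $p_\lambda$. Extend the field to $\mathbb R^3$ by McShane's formula. Multiply it by a compactly supported Lipschitz $\mathbb Q$-semialgebraic cutoff equal to $1$ on the image of $\mathbb T\times\Pi$, and divide by a large integer. The result is the required $X$. By uniqueness for Lipschitz equations, the orbits above change only in speed. $\square$

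*Proof of Theorem 2.1.* Apply Theorem 2.2 to the flow of Lemma 2.6, and put $H_\lambda=H_{p_\lambda}$. The non-halting problem then reduces to the set in the statement. The complement of that set is recursively enumerable by Theorem 3.2(a) below, whose proof does not use this section. $\square$

**Corollary 2.7** (no complete list of sufficient conditions). *Let $n\ge7$. Consider any computable sequence of algebraic conditions with rational coefficients, each sufficient for the uniqueness property in $\mathcal H_n$. Then for some rational $\lambda$, the Hamiltonian $H_\lambda$ has the uniqueness property and satisfies none of these conditions.*

*Proof.* Otherwise, testing the conditions one after another would recursively enumerate a $\Pi_1^0$-complete set. $\square$

## 3. Obstructions and algebraic criteria

Necessary conditions behave differently: they do admit a complete computable list.

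An *obstruction of order $(d,N)$* consists of a vector $\omega\in\mathbb R^d$ and two trigonometric polynomials $P,Q:\mathbb R^d\to\mathbb R^n$, each $2\pi$-periodic and of degree at most $N$ in every variable, such that
$$L(P(\theta),\partial_\omega P(\theta))=M(Q(\theta),\partial_\omega Q(\theta))=0\quad\text{for all }\theta,\qquad P(0)\cdot Q(0)<0.$$
Here $\partial_\omega$ is the derivative along $\omega$. For fixed $(d,N)$, the existence of an obstruction is an algebraic condition with rational coefficients. To see this, use (1.2) and treat the pairs $(\cos\theta_j,\sin\theta_j)$ as points of $\mathbb T$.

**Lemma 3.1** (obstructions). *A Hamiltonian $H\in\mathcal H_n$ fails to have the uniqueness property if and only if it has an obstruction of some order. If $n\le3$, order $(1,1)$ suffices.*

*Proof.* An obstruction gives zero cost arcs $P(\omega t)$ and $Q(\omega t)$ whose initial points violate (1.1).

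Conversely, suppose that (1.1) fails. Take zero cost arcs $x^0$ and $y^0$ with $x^0(0)\cdot y^0(0)<0$. They stay in $C_0$ and $D_0$, so they are bounded. By (1.2) and Assumption 1.1 they are Lipschitz.

*Step 1: arcs on the whole line.* Fenchel's inequality gives $v\cdot y+x\cdot w\le L(x,v)+M(y,w)$. So for each $s\in\mathbb R$, the function $x^0(t+s)\cdot y^0(t)$ is nonincreasing in $t$. Let $k(s)$ be its limit as $t\to\infty$. Then $k(0)<0$.

Choose $t_j\to\infty$ such that $x^0(t_j+\cdot)$ and $y^0(t_j+\cdot)$ converge locally uniformly to bounded Lipschitz arcs $x$ and $y$ on $\mathbb R$. The derivatives converge weakly on bounded intervals, and the zero sets of $L$ and $M$ are closed and convex. Hence $x$ and $y$ have zero cost. Moreover,
$$x(s)\cdot y(t)=k(s-t)\qquad\text{for all }s,t.\tag{3.1}$$

*Step 2: finitely many frequencies.* By (3.1), the translates of $k$ span a subspace of the span of the $n$ coordinate functions of $x$. Translations act on this subspace as a continuous group of isometries for the supremum norm. Its complexification therefore has a basis of at most $n$ exponentials $e^{i\nu s}$ with $\nu$ real. Let $\omega_1,\dots,\omega_d$ be a basis of the additive group generated by these $\nu$. If $k$ is constant, take $d=1$ and $\omega=1$. Then $k$ is a finite sum
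$$k(s)=\sum_{m\in\mathbb Z^d}k_me^{i(m\cdot\omega)s}.$$

*Step 3: averaging.* Consider the Fejér kernel
$$F(\theta)=\sum_mc_me^{im\cdot\theta}\ge0,\qquad c_m=\prod_{j=1}^d\Big(1-\frac{|m_j|}{N+1}\Big)_+.$$
Only finitely many bounded Fourier means are involved below. We can therefore choose $T_j\to\infty$ such that, for all $\theta$, the limit
$$P(\theta)=\lim_j\frac1{T_j}\int_0^{T_j}F(\theta-\omega s)\,x(s)\,ds$$
exists, as does the corresponding limit $Q(\theta)$ for $y$. Both are trigonometric polynomials of degree at most $N$ in each variable. Integration by parts gives
$$\partial_\omega P(\theta)=\lim_j\frac1{T_j}\int_0^{T_j}F(\theta-\omega s)\,\dot x(s)\,ds.$$
The weight $F(\theta-\omega s)$ is nonnegative. Its mean in $s$ is $1$, since the $\omega_j$ are rationally independent. Thus $(P,\partial_\omega P)$ takes values in the closed convex set $\{L=0\}$. Likewise $(Q,\partial_\omega Q)$ takes values in $\{M=0\}$. By (3.1),
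$$P(0)\cdot Q(0)=\sum_mc_m^2k_m.\tag{3.2}$$
This tends to $k(0)<0$ as $N\to\infty$, so for large $N$ we have an obstruction.

*Step 4: the case $n\le3$.* The set of frequencies is symmetric and has at most three elements. So $d=1$, and the frequencies lie in $\{0,\pm\omega\}$. With $N=1$, the sum (3.2) equals $\frac34k_0+\frac14k(0)$. This is negative if $k_0\le0$.

If $k_0>0$, then $k$ is not constant, and its translates span the same space as $1,\cos\omega s,\sin\omega s$. By (3.1), this three-dimensional space lies in the span of the coordinates of $x$, and also in that of the coordinates of $y$. Since $n\le3$, the three spaces coincide. Hence $x(t)=P(\omega t)$ and $y(t)=Q(\omega t)$ with $P,Q$ of degree one, and these form an obstruction. $\square$

**Theorem 3.2** (upper bounds). *Consider inputs that define $\mathbb Q$-semialgebraic Hamiltonians in $\mathcal H_n$, for any $n$.*

(a) *There is an algorithm that halts exactly when the uniqueness property fails.*

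(b) *There is an algorithm that decides the uniqueness property when $H$ is differentiable.*

*Proof.* For (a), decide the existence of an obstruction of each order in turn, and use Lemma 3.1.

For (b), note that $H(x,0)\le0\le H(0,y)$. By (1.2), $L(x,v)=0$ then forces $v=\nabla_yH(x,0)$, and $M(y,w)=0$ forces $w=-\nabla_xH(0,y)$. A convex set $Z$ containing the origin has linear span $\mathbb R_+(Z-Z)$, so if $Z$ is a graph, then so is its span. The zero sets of $L$ and $M$ are therefore contained in the graphs of two matrices $A$ and $A'$. The set of such pairs is nonempty and $\mathbb Q$-semialgebraic, so a pair with real algebraic entries can be computed.

Compute the real algebraic numbers $\nu$ for which $i\nu$ is an eigenvalue of $A$ or $A'$. By linear algebra over $\mathbb Q$ in the number field they generate, find rationally independent $\omega_1,\dots,\omega_d$ and an integer $N$ such that each $\nu$ equals $m\cdot\omega$ for some $m\in\mathbb Z^d$ with all $|m_j|\le N$.

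If uniqueness fails, the arcs of Step 1 above are bounded solutions on $\mathbb R$ of $\dot x=Ax$ and $\dot y=A'y$. So they have the form $P(\omega t)$ and $Q(\omega t)$, with $P,Q$ of degree at most $N$ in each variable. The line $\omega t$ is dense in the torus, so $(\omega,P,Q)$ is an obstruction. It is thus enough to test the single order $(d,N)$. $\square$

**Theorem 3.3** (dimension threshold). *There is an algebraic condition equivalent to the uniqueness property for all $H\in\mathcal H_n$ if and only if $n\le3$.*

*Proof.* For $n\le3$, take the absence of obstructions of order $(1,1)$.

Let $n=4$; for larger $n$, append zero coordinates. For $r_1,r_2>0$ put
$$g(z)=\big(r_1^2(\operatorname{Re}z)^2+r_2^2(\operatorname{Im}z)^2\big)^{1/2},\qquad\ell(r_1,r_2)=\int_0^{2\pi}g(e^{it})\,dt.$$
Thus $\ell$ is the perimeter of the ellipse with semiaxes $r_1$ and $r_2$. Let $S$ be the set of points of the closed unit ball in $\mathbb R^8$ of the form
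$$((\rho,z,a),(0,iz,c)),\qquad c\le\rho-g(z).$$
It meets the assumptions of Lemma 2.3, and $H_S$ is semialgebraic jointly with $(r_1,r_2)$.

Along an $S$-arc, $a$ is bounded, so $\rho\ge|z|\,\ell/2\pi$. Equality holds for
$$\varepsilon\Big(\frac{\ell}{2\pi},\ e^{it},\ \int_0^t\Big(\frac{\ell}{2\pi}-g(e^{is})\Big)ds\Big),$$
which is an $S$-arc for small $\varepsilon>0$. Hence $H_S$ has the uniqueness property exactly when $\ell(r_1,r_2)\ge2\pi$.

An algebraic criterion would make this set of pairs $(r_1,r_2)$ semialgebraic over $\mathbb R$. Since $\ell$ is homogeneous of degree one, the function $r\mapsto\ell(1,r)$ would be semialgebraic too. But the classical expansion of the complete elliptic integral of the second kind gives
$$\ell(1,r)-4\sim2r^2\log(1/r)\qquad(r\searrow0),$$
whereas a nonzero semialgebraic germ is asymptotic to a constant multiple of a power of $r$. $\square$

## 4. Applications to optimal control

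The difficulties found above are also present in the usual control format. Let $q,h:\mathbb R^n\to[0,\infty)$ be convex and zero at the origin, and consider the problem
$$\text{minimize }\int_0^\infty\big(q(x)+h^*(u)\big)\,dt\qquad\text{subject to }\ \dot x=Ax+u,\quad x(0)=\xi.$$
Its Hamiltonian
$$H(x,y)=y\cdot Ax-q(x)+h(y)\tag{4.1}$$
satisfies Assumption 1.1. Here $L(x,v)=q(x)+h^*(v-Ax)$ and $M(y,w)=h(y)+q^*(w+A^Ty)$. The zero cost arcs are therefore described by
$$q(x)=0,\quad\dot x-Ax\in\partial h(0);\qquad\qquad h(y)=0,\quad\dot y+A^Ty\in\partial q(0).\tag{4.2}$$

### 4.1. Two oscillators

For $n=5$, uniqueness can depend on the arithmetic of $A$, even if $H$ is continuously differentiable and piecewise quadratic. On $\mathbb R\times\mathbb C^2$, write $x=(\rho,z_1,z_2)$ and $y=(\sigma,\zeta_1,\zeta_2)$. For $\omega>1$ put
$$Ax=(0,iz_1,i\omega z_2),\qquad q(x)=(\operatorname{Re}z_1+\operatorname{Re}z_2-\rho)_+^2+(\rho-1)_+^2,$$
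$$h(y)=(\operatorname{Re}\zeta_1-\sigma)_+^2+(\operatorname{Re}\zeta_2-\sigma)_+^2+(\sigma-1)_+^2.$$

**Proposition 4.1.** *With these data, the Hamiltonian (4.1) belongs to $\mathcal H_5$. It has the uniqueness property if and only if $\omega$ is irrational.*

*Proof.* Since $-A^T=A$ and both subdifferentials in (4.2) are $\{0\}$,
$$C_0=\Big\{x\ \Big|\ \sup_{t\ge0}\operatorname{Re}(z_1e^{it}+z_2e^{i\omega t})\le\rho\le1\Big\},\qquad D_0=\{y\mid|\zeta_1|,|\zeta_2|\le\sigma\le1\}.$$
The Fourier coefficients of a nonnegative trigonometric sum are bounded by its mean. So $|z_j|\le2\rho\le2$ on $C_0$, and both sets are compact. Condition (1.1) says that $\rho\ge|z_1|+|z_2|$ on $C_0$.

If $\omega$ is irrational, the supremum equals $|z_1|+|z_2|$ by Kronecker's theorem, and (1.1) holds. If $\omega$ is rational with denominator $k$, take $z_1=\frac12$ and $z_2=\frac12e^{i\pi/k}$. The two terms never reach their maxima at the same time, and their sum is periodic. Its maximum $\rho$ is therefore less than $1=|z_1|+|z_2|$, and (1.1) fails. $\square$

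The set of irrational $\omega>1$ is not a finite union of points and intervals. So for $n=5$ there is no criterion even if algebraic conditions may also use the exponential function, or the functions of any other o-minimal structure.

### 4.2. Steering to a convex target

Finally, undecidability persists when the dynamics and the control cost are fixed and explicit, and the state cost is half the squared distance to a convex set. On $\mathbb R^{11}=\mathbb R\times\mathbb C\times\mathbb R^4\times\mathbb R^4$, write $x=(\rho,z,x_3,x_4)$ and $y=(\sigma,\zeta,y_3,y_4)$. With $D$ as in (2.1), put
$$Ax=(0,iz,x_4,0),\qquad h(y)=|y_4|+\tfrac12\operatorname{dist}_D^2(y).$$

**Theorem 4.2** (convex targets). *There is a $\mathbb Q$-semialgebraic family of compact convex sets $T_\lambda\subset\mathbb R^{11}$, $\lambda\in[0,1]$, containing the origin, with the following properties. The Hamiltonians (4.1) with $q=\frac12\operatorname{dist}_{T_\lambda}^2$ belong to $\mathcal H_{11}$, and the set of rational $\lambda$ for which they have the uniqueness property is $\Pi_1^0$-complete.*

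*Proof.* Let $S_\lambda\subset\mathbb R^{14}$ be the set that defines $H_\lambda$ in Theorem 2.1 for $n=7$, and put
$$T_\lambda=\{x\mid((\rho,z,x_3),(0,iz,x_4))\in S_\lambda\}.$$
We have $\{h=0\}=D$ and $\partial q(0)=\{0\}$, and $-A^Ty=Jy$ on $D$. So $D_0=D$ by (4.2). Again by (4.2), an arc has zero cost for $L$ exactly when $(\rho,z,x_3)$ is an $S_\lambda$-arc, $x_4=\dot x_3$, and $|\dot x_4|\le1$. In particular, $C_0\subset T_\lambda$ is compact. Uniqueness holds if and only if $\rho\ge|z|$ on all such arcs.

The bound on $\dot x_4$ does not affect this condition. Indeed, take an $S_\lambda$-arc with $\rho<|z|$, and average its forward shifts against a smooth probability density supported in $[0,\varepsilon]$. By convexity the result is an $S_\lambda$-arc. It has bounded second derivative, and it still satisfies $\rho<|z|$ if $\varepsilon$ is small. Since $0\in S_\lambda$, a small positive multiple of it is an $S_\lambda$-arc with $\rho<|z|$ and $|\ddot x_3|\le1$.

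By Lemma 2.3, the Hamiltonian (4.1) therefore has the uniqueness property exactly when $H_\lambda$ does. Theorem 2.1 completes the proof. $\square$

We have not settled decidability in dimensions $4$, $5$ and $6$, or for nondifferentiable piecewise linear-quadratic data. The positive results of Section 3 rely on compactness of $C_0$ and $D_0$, and we make no claim about them without it.
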